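# Stabilization Without Learning: Exact Margins of Linear Feedback

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask which sets of discrete-time plants can be stabilized by a controller that does not learn, that is, by linear feedback with arbitrary memory and arbitrary time variation. We determine the best worst-case decay rate for every compact set of first-order plants $y(t+1)=ay(t)+bu(t)$. For a convex set with $b>0$, it is the maximum of $|a_1b_2-a_2b_1|/(\sqrt{b_1}+\sqrt{b_2})^2$ over pairs of plants in the set.

We also determine this rate for single-input single-output plants of any order whose coefficients depend affinely on one unknown parameter. This gives necessary and sufficient conditions for linear stabilization with an uncertain pole or zero. In all cases, periodic controllers approach the optimal rate.

## I. Introduction

Robust stabilization by time-invariant controllers is well understood when the uncertain parameters enter the transfer function coefficients affinely [1], [2]. Much less is known about time-varying linear controllers. They can stabilize any finite set of plants and can improve gain margins [3], although periodic controllers do not improve the gain margin of a strictly causal minimum-phase plant with one unstable pole [4]. In continuous time they can handle compact sets of minimal plants of fixed order [5]. In discrete time, robust stabilization can require nonlinear dynamic feedback [6]. This leaves the question of exactly which sets of discrete-time plants linear feedback can stabilize. To our knowledge it has been open even for a first-order plant with both coefficients unknown.

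Our starting point is the analysis of a learning controller over a lossy channel by Singh and Kumar [7]. They identify the open-loop coefficient from the slots in which the input is lost. They derive stability over long episodes from a *margin of stability*, which is a bound on the mean logarithmic gain of a switched memoryless loop, uniform over the allowed parameters.

We show that these two ideas also describe what can be done without learning. For first-order plants, the best margin of linear feedback with memory equals the best margin of a switched memoryless loop on an associated set of complex plants. That set consists of plants whose input is lost and of plants at infinity. For convex sets this gives a closed formula. For plants of any order with one parameter, the margin is determined by the modes that the input cannot reach at complex or infinite parameter values. We do not settle the case of several parameters and order above one.

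Several tools come from elsewhere. Capacity and Green's functions are standard in the study of polynomial iterations [8]. The hull we use is the projective hull [9], and Lemma 3 is an extension result of the type in [10]. Lemma 2 is related to determinantal representations of plane curves [11]. Lemma 4 is a form of the extremal ellipse theorem [12], for which we give a direct proof.

## II. System Model

The plant is
$$y(t)=\sum_{i=1}^n\big[a_iy(t-i)+b_iu(t-i)\big],\qquad t\ge1. \tag{1}$$
Its coefficient vector $\theta$ is constant and belongs to a known nonempty compact set $\Theta\subset\mathbb R^{2n}$. The state
$$x(t):=\big(y(t),\dots,y(t-n+1),\,u(t-1),\dots,u(t-n+1)\big)$$
consists of measured signals. A *linear controller* is a rule
$$u(t)=\sum_{s=0}^tK(t,s)x(s)$$
with arbitrary real gains chosen in advance. It gives $x(t)=\Phi_t(\theta)x(0)$. We study
$$\rho^\star:=\inf_K\ \limsup_{t\to\infty}\ \max_{\theta\in\Theta}\|\Phi_t(\theta)\|^{1/t}.$$
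Thus $-\log\rho^\star$ is the best margin of stability. We call $\Theta$ *linearly stabilizable* if $\rho^\star<1$.

**Lemma 1 (Episodes).** If some linear controller gives $\max_\Theta\|\Phi_N\|\le\rho^N$ for some $N\ge1$, then a periodic finite-memory controller attains rate at most $\rho$.

*Proof.* Clear the memory and restart every $N$ slots. Then $\Phi_{jN+i}=\Phi_i\Phi_N^j$ for $0\le i<N$. ∎

A learning controller is not limited by $\rho^\star$. Let $n=1$, $b\ne0$ and $y(0)\neq0$. As in [7], the input $u(0)=0$ reveals $a$. Then $u(1)=y(0)$ reveals $b$, and $u(2)$ brings the state to zero.

## III. Preliminaries on Hulls and Potentials

The polynomial hull $\hat X$ of a compact set $X\subset\mathbb C^3$ consists of the points $p$ such that $|f(p)|\le\max_X|f|$ for all polynomials $f$. It contains every analytic disc whose boundary lies in $X$. We use the following facts [13].

- The characters of the closure of the polynomials in $C(X)$ are the evaluations at points of $\hat X$.
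- Each such evaluation is integration against a probability measure on $X$.
- In a commutative unital Banach algebra, $\lim_m\|f^m\|^{1/m}$ is the largest modulus of a character at $f$.

Let $E\subset\mathbb R$ be compact with logarithmic capacity $\operatorname{cap}E>0$. Let $G$ be the Green's function of its complement with pole at infinity, and put $G=0$ on $E$. Then $G>0$ off $E$. By [14, Sec. 5.5], a complex polynomial $f$ of degree $d$ satisfies
$$|f(\delta)|\le e^{dG(\delta)}\|f\|\quad(\delta\in\mathbb C),\qquad \|f\|\ge(\operatorname{cap}E)^d\ \text{ if $f$ is monic}, \tag{2}$$
where $\|f\|:=\max_E|f|$. The Fekete polynomials $q_d$ are monic of degree $d$, have their zeros in $E$, and satisfy
$$\|q_d\|^{1/d}\to\operatorname{cap}E,\qquad \big(|q_d(\delta)|/\|q_d\|\big)^{1/d}\to e^{G(\delta)}\quad(\delta\notin E). \tag{3}$$
For $E=[-c,c]$ we have $\operatorname{cap}E=c/2$ and $e^{G(\delta)}=\max_\pm|\delta\pm\sqrt{\delta^2-c^2}|/c$.

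*Notation:* $\operatorname{ord}$ is the order of vanishing at $0$, with $\operatorname{ord}0=\infty$. Roots are counted with multiplicity. Empty products equal $1$ and empty maxima equal $0$.

## IV. Controllers for First-Order Plants

In this section and the next, $n=1$ and $\theta=(a,b)$. Define
$$X:=\{\omega(1,a,b):|\omega|=1,\ (a,b)\in\Theta\},\qquad \mathcal Z:=\{(z,a,b)\in\hat X:\ zb=0\}. \tag{4}$$
The set $\mathcal Z$ is compact and contains the origin. Its points with $b=0$ are the plants whose input is lost, and those with $z=0$ are the plants at infinity.

**Lemma 2 (Attainable polynomials).** For $N\ge2$, every linear controller gives
$$\Phi_N(a,b)=\prod_{t=0}^{N-1}(a+k_tb)+bR(a,b), \tag{5}$$
where $k_t=K(t,t)$ and $R$ is a real polynomial of degree at most $N-2$. Conversely, for distinct reals $k_0,\dots,k_{N-1}$, every such $R$ is attained.

*Proof.* Put $l_t:=a+k_tb$, so that $y(t+1)=l_ty(t)+b\sum_{s<t}K(t,s)y(s)$. Then $\Phi_N$ is a sum over increasing paths from $0$ to $N$. A step $t\to t+1$ has weight $l_t$, and a jump $s\to s+j+1$ with $j\ge1$ has weight $bK(s+j,s)$. This gives (5).

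For $1\le j\le N-1$, the homogeneous part of $R$ of degree $N-1-j$ equals
$$\sum_{s=0}^{N-1-j}K(s+j,s)\,\Pi_s,\qquad \Pi_s:=\prod_{i<s}l_i\prod_{s+j<i<N}l_i,$$
plus terms that involve only shorter jumps. At $(a,b)=(-k_s,1)$ we have $\Pi_s\ne0$ and $\Pi_{s'}=0$ for $s'>s$. The $N-j$ forms $\Pi_s$ are therefore a basis of the forms of degree $N-1-j$. We can thus match any $R$ by solving for $j=1,2,\dots,N-1$ in turn. ∎

**Lemma 3 (Correcting a memoryless schedule).** Let $H=\prod_{i=1}^L(a+k_ib)$ with real $k_i$. If $\rho>0$ and $\max_{\mathcal Z}|H|<\rho^L$, then a periodic controller attains rate at most $\rho$ on $\Theta$.

*Proof.* Take the closure of the polynomials in $C(X)$, and form its quotient by the closed ideal generated by $zb$. The characters of the quotient are the points of $\mathcal Z$. By the spectral radius formula, for large $m$ and $N=Lm$ there is a polynomial $\tilde R$ with
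$$\max_X|H^m+zb\tilde R|<\rho^N.$$
The set $X$ is invariant under multiplication by $e^{i\varphi}$. Averaging against $e^{-iN\varphi}$ therefore preserves the inequality and makes $\tilde R$ homogeneous of degree $N-2$.

Set $z=1$ and take real parts of the coefficients. This gives a real $R$ of degree at most $N-2$ with $\max_\Theta|H^m+bR|<\rho^N$. The inequality survives a small perturbation that makes the $N$ gains in $H^m$ distinct. Now apply Lemmas 2 and 1. ∎

## V. Bounds for Convex Sets of Plants

Let $\Theta\subset\{b>0\}$ be convex, and define
$$\rho_c:=\max_{(a_1,b_1),(a_2,b_2)\in\Theta}\frac{|a_1b_2-a_2b_1|}{(\sqrt{b_1}+\sqrt{b_2})^2}. \tag{6}$$

**Lemma 4 (Inscribed ellipses).** If $(z,a,b)\in\mathcal Z$, then $|z|<1$, and there are $\theta_0\in\mathbb R^2$ and $c\in\mathbb C^2$ such that
$$\theta_0+2\operatorname{Re}(c\bar\omega)\in\Theta\ \text{ for }|\omega|=1,\qquad (a,b)=c+\theta_0z+\bar cz^2.$$

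*Proof.* A representing measure gives a random pair $(\omega,\theta)$, with $|\omega|=1$ and $\theta\in\Theta$, such that
$$\mathbb E\,\omega^j=z^j,\qquad \mathbb E\,\omega^{j+1}\theta=z^j(a,b),\qquad j\ge0.$$
If $|z|=1$, then $\omega=z$ almost surely, which forces $zb\ne0$. Hence $|z|<1$, and $\omega$ has the Poisson density $(1-|z|^2)/|\omega-z|^2$.

By convexity, $f(\omega):=\mathbb E[\theta\mid\omega]$ lies in $\Theta$ almost everywhere. The identities $\mathbb E\,\omega^{j+1}(\omega-z)\theta=0$ become
$$\int\frac{\omega^{j+2}f(\omega)}{1-\bar z\omega}\,|d\omega|=0,\qquad j\ge0.$$
Subtracting $\bar z$ times the next identity gives $\int\omega^{j+2}f\,|d\omega|=0$. Since $f$ is real, $f=\theta_0+2\operatorname{Re}(c\bar\omega)$, and by continuity this function lies in $\Theta$ everywhere. Finally, $(a,b)=\mathbb E\,\omega f(\omega)=c+\theta_0z+\bar cz^2$. ∎

**Lemma 5 (Bounding the gain on $\mathcal Z$).**

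(i) $\max\{|a|:(z,a,0)\in\mathcal Z\}=\rho_c$.

(ii) For every $\epsilon>0$ there is a real $k$ with $|a+kb|\le\rho_c+\epsilon$ on $\mathcal Z$.

*Proof.* (i) For $\theta_1,\theta_2\in\Theta$, the disc
$$\omega\mapsto\Big(\omega,\ \tfrac14(1+\omega)^2\theta_1-\tfrac14(1-\omega)^2\theta_2\Big)$$
has its boundary in $X$. At $\omega=(\sqrt{b_2}-\sqrt{b_1})/(\sqrt{b_2}+\sqrt{b_1})$, its last two coordinates are $(a_1b_2-a_2b_1)/(\sqrt{b_1}+\sqrt{b_2})^2$ and $0$. The maximum is therefore at least $\rho_c$.

Conversely, let $(z,A,0)\in\mathcal Z$ with $A\ne0$, and let $(a(\omega),b(\omega))$ be the ellipse from Lemma 4. The polynomial $\omega b(\omega)$ has degree at most two and vanishes at $z$, and $b$ is positive on the circle. Hence $\omega b(\omega)=\beta(\omega-z)(1-\bar z\omega)$ with $\beta>0$.

Substitute $\omega=(s+z)/(1+\bar zs)$ with $|s|=1$, and put $C:=\beta^{-1}(1-|z|^2)^{-2}$. Then
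$$\frac1b=C|s+z|^2,\qquad \frac ab=C\,\frac{(1+\bar zs)^2\,\omega a(\omega)}{s}=\text{const}+2C\operatorname{Re}(A\bar s).$$
The last equality holds because the numerator is a polynomial of degree at most two in $s$, its constant term is $A$, and $a/b$ is real.

Let $s_1,s_2$ be the ends of the chord of the unit circle that passes through $-z$ in the direction $A$. Then $|s_1+z|+|s_2+z|=|s_1-s_2|\le2$. The two corresponding plants give
$$\rho_c\ge\frac{|a_1/b_1-a_2/b_2|}{(b_1^{-1/2}+b_2^{-1/2})^2}=\frac{2|A|\,|s_1-s_2|}{|s_1-s_2|^2}\ge|A|.$$

(ii) Let $\ell$ be the length of the longest chord of $\Theta$ on which $b$ is constant. By (6), $\ell\le4\rho_c$. The point $(\ell+4\epsilon,0)$ lies outside the compact convex symmetric set $\Theta-\Theta$. Strict separation gives a real $k$ such that $a+kb$ oscillates by less than $\ell+4\epsilon$ over $\Theta$.

If $(0,c_1,c_2)\in\mathcal Z$, then $a+kb$ oscillates by $4|c_1+kc_2|$ along the ellipse from Lemma 4. Hence $|c_1+kc_2|\le\rho_c+\epsilon$. The points with $b=0$ are covered by (i). ∎

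## VI. Margin Analysis for Plants of Any Order

Now let $n$ be arbitrary, and let the coefficients be affine in one parameter $\delta\in E$. With $\zeta$ denoting the unit delay, (1) becomes
$$(A_0+\delta A_1)y=(B_0+\delta B_1)u.$$
Here $A_0,A_1,B_0,B_1$ are real polynomials in $\zeta$ of degree at most $n$. We have $A_0(0)=1$, and the other three vanish at $0$. Put $\Delta:=A_0B_1-A_1B_0$.

**Assumption 1.** The set $E\subset\mathbb R$ is compact with positive capacity, $\Delta\not\equiv0$, and the four polynomials have no common root.

The last two conditions say that the transfer function depends on $\delta$ and that no factor cancels for every $\delta$. Define
$$r_0:=\operatorname{ord}A_1,\qquad r_1:=\operatorname{ord}\Delta,\qquad r:=\min(r_0,r_1).$$
Let $\gamma_0$ be the coefficient of $\zeta^r$ in $-A_1$ if $r_0<r_1$, and let $\gamma_0=0$ otherwise.

The *hidden modes* at $\delta\in\mathbb C$ are the reciprocals $\lambda_1(\delta),\lambda_2(\delta),\dots$ of the roots of $\gcd(A_0+\delta A_1,B_0+\delta B_1)$. This gcd divides $\Delta$, and each root of $\Delta$ occurs for at most one $\delta$. So only finitely many $\delta$ have hidden modes. The *modes at infinity* $\mu_1,\mu_2,\dots$ are the reciprocals of the nonzero roots of $\gcd(A_1,B_1)$. Both lists are ordered by decreasing modulus. Define
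$$\rho_h:=\max_{\delta\in\mathbb C,\ k\ge1}\Big(|\lambda_1(\delta)\cdots\lambda_k(\delta)|\,e^{-\min(k/r,1)G(\delta)}\Big)^{1/k}, \tag{7}$$
$$\rho_\infty:=\max_{k\ge0}\Big(|\gamma_0\,\mu_1\cdots\mu_k|\operatorname{cap}E\Big)^{1/(r+k)}, \tag{8}$$
where $k$ runs up to the length of the relevant list.

For $t\ge1$ put $w:=A_0y-B_0u$ and $v:=B_1u-A_1y$. The plant equation is then $w=\delta v$. Let $Y,V,W$ be the generating series of $y,v,w$ over $t\ge1$, and let $U$ be that of $u$ over $t\ge0$. Then
$$W=A_0Y-B_0U+I_0,\qquad V=B_1U-A_1Y+I_1. \tag{9}$$
The polynomials $I_0,I_1$ have degree at most $n$ and no constant term. Their coefficients are linear in $x(0)$ and do not depend on $\delta$. Over formal Laurent series, (9) is equivalent to
$$\Delta U=A_0(V-I_1)+A_1(W-I_0),\qquad \Delta Y=B_0(V-I_1)+B_1(W-I_0). \tag{10}$$

### A. Bounding $\rho^\star$ from below

**Lemma 6.** $\rho^\star\ge\max(\rho_h,\rho_\infty)$.

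*Proof.* Fix a controller and regard $w$ as a free input. Then $y(t)$ and $u(t)$ are linear in $x(0),w(1),\dots,w(t)$, with coefficients independent of $\delta$. By (10), $v(t)$ involves $w(s)$ only for $s\le t-r$. If $r_0<r_1$, the coefficient of $w(t-r)$ is $\gamma_0$. After we close the loop with $w=\delta v$, the entries of $\Phi_N$ therefore have degree at most $\lceil N/r\rceil$ in $\delta$.

Take $k$ fixed linear functionals $o$ of $x(N)$, and restrict $x(0)$ to a $k$-dimensional complex subspace. Stacking the times $1,\dots,N$, write $v=M_{11}w+M_{12}x(0)$ and $o=M_{21}w+M_{22}x(0)$. Since $M_{11}$ is strictly triangular, the determinant of the closed-loop map $x(0)\mapsto o$ is
$$\det\begin{pmatrix}I-\delta M_{11}&-\delta M_{12}\\ M_{21}&M_{22}\end{pmatrix}. \tag{11}$$
This has degree at most $N$. Hence every $k\times k$ minor of $\Phi_N$ has degree at most $\min(N,k\lceil N/r\rceil)$.

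*Hidden modes.* Fix $\delta\in\mathbb C$ with $m\ge1$ hidden modes, and let $C$ be the corresponding gcd, with $C(0)=1$. The signal
$$\xi:=\frac{A_0+\delta A_1}{C}\,y-\frac{B_0+\delta B_1}{C}\,u$$
satisfies $C\xi=0$ for $t\ge1$. The vector $\Xi(t):=(\xi(t),\dots,\xi(t-m+1))$ is a linear function of $x(t)$. This function is onto, because it is triangular in $y(t),\dots,y(t-m+1)$. Also $\Xi(N)=J^N\Xi(0)$, where the eigenvalues of $J$ are the hidden modes.

Taking exterior powers, some $k\times k$ minor of $\Phi_N(\delta)$ has modulus at least $c|\lambda_1(\delta)\cdots\lambda_k(\delta)|^N$, with $c>0$ independent of $N$. On $E$ that minor is at most $\max_E\|\Phi_N\|^k$. The degree bound and (2) give $\rho^\star\ge\rho_h$.

*Modes at infinity.* We may assume $r_0<r_1$. Then $\operatorname{ord}B_1>r$, since $A_0B_1=\Delta+A_1B_0$. Thus $v(N+1),\dots,v(N+r)$ are fixed linear functionals of $x(N)$.

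Let $C$ now be $\gcd(A_1,B_1)$ with the powers of $\zeta$ removed, with $C(0)=1$ and degree $m$. Put $\xi:=(B_1/C)u-(A_1/C)y$, and define $\Xi$ as before. Since $C\xi=v$, the vector $\Xi(N)-J^N\Xi(0)$ is a linear function of $v(1),\dots,v(N)$, where $J$ now has eigenvalues $\mu_i$. Choose a complex $k\times m$ matrix $L$ of rank $k$ with $LJ=J'L$ and $\det J'=\mu_1\cdots\mu_k$.

The latest output appearing in $\xi(t)$ is $y(t-r)$, with coefficient $\gamma_0$, and $m+r\le n$. So $\xi(1-m),\dots,\xi(r)$ are independent functionals of $x(0)$. Consequently, $v(1),\dots,v(r),L\Xi(0)$ are coordinates on some $(r+k)$-dimensional subspace.

Apply (11) on this subspace with $o=(v(N+1),\dots,v(N+r),L\Xi(N))$. Up to sign, the coefficient of $\delta^N$ is the determinant of
$$(w,x(0))\mapsto\big(v(1),\dots,v(N+r),L\Xi(N)\big).$$
Row operations replace $L\Xi(N)$ by $J'^NL\Xi(0)$. The map is then block triangular, with determinant $\pm(\gamma_0\mu_1\cdots\mu_k)^N$. On $E$, the polynomial (11) is at most a constant times $\max_E\|\Phi_N\|^{r+k}$. The second part of (2) gives $\rho^\star\ge\rho_\infty$. ∎

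### B. Bounding $\rho^\star$ from above

Fix $\rho>\max(\rho_h,\rho_\infty)$. If $r_0<r_1$, put $\tau:=-A_1/A_0$ and $\gamma:=\gamma_0$. Otherwise put $\tau:=\gamma\zeta^r$ with $\gamma>0$ sufficiently small. In both cases $\tau=\gamma\zeta^r+\cdots$ and
$$|\gamma|\operatorname{cap}E\ \prod_l\max(1,|\mu_l|/\rho)\le\rho^r. \tag{12}$$

We identify a signal with the row vector of real polynomials in $\delta$ that multiplies $x(0)$. Let $\mathcal S$ be the space of these rows, normed by the maximum over $E$, and let $\mathcal S_0$ be the constant rows. For $s=i+jr$ with $1\le i\le r$ and $j\ge0$, put
$$\psi_s:=\zeta^i(\tau/\gamma)^j=\zeta^s+\cdots.$$

A *program* is a sequence $F(t)\in\mathcal S$, zero for $t\le0$, such that
$$F(t)=\gamma\delta F(t-r)+\kappa(t),\qquad \kappa(t)\in\mathcal S_0+\mathcal V_{t-r_1}, \tag{13}$$
where $\mathcal V_t:=\operatorname{span}_{\mathbb R}\{F(s):s\le t\}$. We call the $\kappa(t)$ *injections*. The first $r_1-1$ of them are required to satisfy
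$$\sum_s\kappa(s)\psi_s\equiv I_1+A_1I_0/A_0\pmod{\zeta^{r_1}}. \tag{14}$$
This is a triangular system with a unique solution in $\mathcal S_0$.

**Lemma 7 (Realizing a program).** Let $F$ be a program. Let $V_0$ be a power series divisible by $\zeta^{T+r_1}$, with coefficients in $\mathcal V_T$. Then some linear controller produces $V=\sum_sF(s)\psi_s+V_0$.

*Proof.* The coefficients of $V$ satisfy $v(t)-F(t)\in\mathcal V_{t-1}$, so $v(1),\dots,v(t)$ span $\mathcal V_t$. Put $\mathcal K_t:=\mathcal S_0+\delta\mathcal V_t$. Induction on (13) gives $\mathcal V_t\subset\mathcal K_t$. Since
$$(1-\delta\tau)V=\sum_s\kappa(s)\psi_s+(1-\delta\tau)V_0,$$
the $t$-th coefficient of this series lies in $\mathcal K_{t-r_1}$.

Define $U$ and $Y$ by (10) with $W=\delta V$. Then
$$\Delta U/A_0=(1-\delta\tau)V-(I_1+A_1I_0/A_0)+\delta(\tau+A_1/A_0)V.$$
The series $\tau+A_1/A_0$ is divisible by $\zeta^{r_1}$. By (14), so is the whole right side, and its $t$-th coefficient lies in $\mathcal K_{t-r_1}$. Hence $U$ is a power series with $u(t)\in\mathcal K_t$. By (9), $(y,u)$ is a trajectory of the plant.

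Membership in $\mathcal K_t$ means that $u(t)$ is a real linear combination of the entries of $x(0)$ and of $w(1),\dots,w(t)$. Since $w=A_0y-B_0u$, induction on $t$ shows that this rule is a linear controller. ∎

To make $y$ and $u$ small, we must control the right sides of (10) at the nonzero roots of $\Delta$. Let
$$\mathcal A:=\mathbb R[\zeta]/(\Delta/\zeta^{r_1}),\qquad D:=1+\dim\mathcal A.$$
The algebra $\mathcal A$ is a product of local rings, one for each real root or conjugate pair. In each factor, Assumption 1 makes an entry of $(A_0,A_1)$ or $(B_0,B_1)$ a unit. Call that pair $(e_0,e_1)$. Since $\Delta=0$ in $\mathcal A$, both pairs are multiples of $(e_0,e_1)$. For polynomial $V$ and $W=\delta V$, both right sides of (10) therefore reduce in $\mathcal A$ to fixed multiples of
$$\iota-(e_0+\delta e_1)V,\qquad \iota:=e_0I_1+e_1I_0\in\mathcal A\otimes\mathcal S_0. \tag{15}$$

A factor is of the *first kind* if $e_1$ is a unit, and we then put $\vartheta:=-e_0/e_1$. Otherwise it is of the *second kind*, and $\vartheta:=-e_1/e_0$ is nilpotent. Let $\delta_1,\delta_2,\dots$ list the parameter values with hidden modes, taking one from each conjugate pair. Let $\pi_j$ be the $D$-th power of the real minimal polynomial of $\delta_j$.

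**Lemma 8 (Generators).** Each factor of the first kind is attached to one $\delta_j$, and $\pi_j(\vartheta)=0$ in it. There are elements $g_l$, each lying in one factor, that generate the factors as modules over $\mathbb R[\vartheta]$. Those attached to $\delta_j$ correspond one-to-one to the hidden modes at $\delta_j$, and those of the second kind to the modes at infinity. If $\nu_l$ is the modulus of the corresponding mode, then $\|\zeta^{-t}g_l\|=O(t^D\nu_l^t)$.

*Proof.* In a complexified factor, $A_0+\delta A_1$ and $B_0+\delta B_1$ generate the same ideal as $e_0+\delta e_1$. Their gcd divides $\Delta$. So the dimension of the quotient by this ideal counts the hidden modes at $\delta$ whose reciprocals are roots belonging to the factor.

For the first kind, this quotient is nonzero exactly when $\delta$ is the value of $\vartheta$ at such a root. This identifies $\delta_j$ and gives $\pi_j(\vartheta)=0$. By Nakayama's lemma, the dimension of the quotient at $\delta_j$ is the minimal number of generators.

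For the second kind, $e_0+\delta e_1$ is always a unit. The minimal number of generators is the real dimension of the quotient by $(\vartheta)=(A_1,B_1)$, which counts the modes at infinity. A factor of the first kind has no such modes.

Finally, multiplication by $\zeta^{-1}$ on the factor of $g_l$ has spectral radius $\nu_l$. ∎

The next lemma is proved in the Appendix.

**Lemma 9 (Programs with small residuals).** There is a sequence of programs, with times $T\to\infty$, such that:

(i) $\kappa(t)=0$ for $t>T+r$, and $\|F(t)\|\le\rho^Te^{o(T)}$ for $T<t\le T+r$.

(ii) For some $V^\sharp\in\mathcal A\otimes\mathcal V_T$ and $R_l\in\mathcal S$,
$$\iota-(e_0+\delta e_1)V^\sharp=\sum_lg_lR_l,\qquad \|R_l\|\le(\rho/\nu_l)^Te^{o(T)}.$$

**Lemma 10.** Periodic controllers attain every rate above $\max(\rho_h,\rho_\infty)$.

*Proof.* Take the programs of Lemma 9. Choose $V_0$ in Lemma 7 so that
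$$V_1:=\sum_{s\le T}F(s)\psi_s+V_0$$
is a polynomial of degree less than $T+r_1+D$ whose class in $\mathcal A$ is $V^\sharp$. This is possible because any $D$ consecutive powers of $\zeta$ span $\mathcal A$. Then $V=V_1+V_2$, where $V_2:=\sum_{s>T}F(s)\psi_s$.

Put $N:=T+D+2n$. We use (10) to bound $y(t)$ and $u(t)$ for $N-n<t\le N$.

The contribution of $V_2$ involves only the $F(s)$ with $T<s\le N+r_1$. Their weights are polynomially bounded in $T$, since for fixed $i$ the coefficient of $\zeta^{s+i}$ in $\psi_s$ is $O(s^i)$. By Lemma 9(i), this contribution is at most $\rho^Te^{o(T)}$.

The remaining contribution is the $t$-th coefficient of $P/\Delta$, where $P$ is a polynomial in $\zeta$ of degree less than $T+r_1+D+n$. Since $t>T+D+n$, this coefficient is minus the sum of the residues of $\zeta^{-t-1}P/\Delta$ at the nonzero roots of $\Delta$. It is thus a fixed linear functional of the class of $\zeta^{-t}P$ in $\mathcal A$. By (15), Lemma 8 and Lemma 9(ii), it too is at most $\rho^Te^{o(T)}$.

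Hence $\max_E\|\Phi_N\|\le\rho^Ne^{o(N)}$. Since $\rho>\max(\rho_h,\rho_\infty)$ was arbitrary, Lemma 1 completes the proof. ∎

## VII. Main Results

**Theorem 1 (First-order plants).** Let $\Theta\subset\mathbb R^2$ be any nonempty compact set, and let $\mathcal Z$ be as in (4). Then
$$\log\rho^\star=\inf_{L\ge1}\ \inf_{k_1,\dots,k_L\in\mathbb R}\ \max_{(z,a,b)\in\mathcal Z}\ \frac1L\sum_{i=1}^L\log|a+k_ib|.$$
If $\Theta$ is convex and contained in $\{b>0\}$, then
$$\rho^\star=\max_{(a_1,b_1),(a_2,b_2)\in\Theta}\frac{|a_1b_2-a_2b_1|}{(\sqrt{b_1}+\sqrt{b_2})^2}.$$

*Proof.* By (5), the polynomial $z^N\Phi_N(a/z,b/z)$ equals $\prod_t(a+k_tb)$ on $\mathcal Z$. Its maximum modulus on $\hat X$ is $\max_\Theta|\Phi_N|$. This gives the lower bound in the first formula, and Lemma 3 gives the upper bound. The second formula then follows from Lemma 5. ∎

A convex set in $\{b>0\}$ is therefore linearly stabilizable if and only if each of its chords is. For the box $|a-a_0|\le\alpha$, $0<b_-\le b\le b_+$, the maximum is attained on a diagonal, and
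$$\rho^\star=|a_0|q+\frac{\alpha(1+q^2)}2,\qquad q:=\frac{\sqrt{b_+}-\sqrt{b_-}}{\sqrt{b_+}+\sqrt{b_-}}.$$

A constant gain attains rate $\rho$ exactly when the intervals $\{k:|a+kb|\le\rho\}$ meet pairwise. Its best rate is thus $\max|a_1b_2-a_2b_1|/(b_1+b_2)$. On these convex sets, memory and time variation together improve on this by a factor of at most two. The factor equals two when $b$ is known and $a$ is not.

**Theorem 2 (One parameter, any order).** Under Assumption 1,
$$\rho^\star=\max(\rho_h,\rho_\infty),$$
where $\rho_h$ and $\rho_\infty$ are given by (7) and (8).

*Proof.* Combine Lemmas 6 and 10. ∎

**Corollary 1 (Uncertain pole or zero).** Let $p,d$ be nonzero coprime real polynomials in the forward shift $\sigma$. Let $\delta$ range over a compact set $E\subset\mathbb R$ of positive capacity.

(i) The strictly proper plants $p(\sigma)/((\sigma-\delta)d(\sigma))$ are linearly stabilizable if and only if
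$$\operatorname{cap}E\prod_{d(\mu)=0}\max(1,|\mu|)<1\quad\text{and}\quad\log|\lambda|<G(\lambda)\ \text{ at every root $\lambda$ of $p$}.$$

(ii) The plants $(\sigma-\delta)p(\sigma)/d(\sigma)$, of relative degree $k\ge1$, are linearly stabilizable if and only if $(k+1)\log|\lambda|<G(\lambda)$ at every root $\lambda$ of $d$.

*Proof.* In (i), $r=r_0=1<r_1$ and $\gamma_0=1$, and the modes at infinity are the nonzero roots of $d$. Hidden modes occur only when $\delta$ is a nonzero root of $p$, and the only hidden mode is then $\delta$. In (ii), $\gamma_0=0$ and $r=k+1$, and the same description of hidden modes holds with $d$ in place of $p$. ∎

Time-invariant designs do not reach these limits in general. For $y(t)=\delta y(t-1)+u(t-3)$ with $|\delta|\le c$, Corollary 1 gives the condition $c<2$.

Suppose a time-invariant controller $K(\zeta)$ stabilizes this family. Then $\zeta/(1-\zeta^3K)=\zeta+O(\zeta^4)$ is analytic in the unit disc and omits all reals of modulus at least $1/c$. It therefore equals $2S/(c(1+S^2))$ for a self-map $S=(c/2)\zeta+(c/2)^3\zeta^3+\cdots$ of the disc. The Taylor coefficients of an analytic function bounded by one satisfy $|f_2|\le1-|f_0|^2$. Applying this to $S/\zeta$ gives $(c/2)^3\le1-(c/2)^2$, and so $c<1.51$.

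## VIII. Conclusion and Future Work

We have determined the best margin of stability of linear feedback for all compact sets of first-order plants, and for affine one-parameter families of any order under Assumption 1. When this margin is not positive, uniform exponential stabilization requires a nonlinear controller, such as a learning rule.

Higher-order plants with several parameters remain open. An episode of length $N$ offers only $O(N^2)$ gains, so Lemma 2 has no direct analogue for polynomials in three or more variables. Our controllers may also have long periods and large transients, and the trade-off between these and the margin is unknown. A further direction is to compute the margin when inputs are erased at random, as in [7].

## Appendix

*Proof of Lemma 9.* Divide time into *rounds* of $r$ slots. A *lane* is a residue class modulo $r$, and its *content* in a round is the value of $F$ in that slot. Without an injection, a content is multiplied by $\gamma\delta$ in each round. After the forced injections (14), rule (13) lets us add to a content any real combination of constant rows and of contents that are at least $r_1$ rounds old. We insert $r_1$ rounds without injections at the start, and after each operation of Phases 1 and 2.

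The time $T$ will be the last slot before the final round. For elements of $\mathcal A\otimes\mathcal S$, write $\sim$ for congruence modulo $(e_0+\delta e_1)(\mathcal A\otimes\mathcal V_T)$. We use two rules.

(a) In a factor of the first kind, $g\delta f\sim g\vartheta f$ for $f\in\mathcal V_T$. Induction on (13) gives $gf\sim gf(\vartheta)$ for all $f\in\mathcal S_0+\mathcal V_T$.

(b) In a factor of the second kind, $gf\sim g\vartheta\delta f$ for $f\in\mathcal V_T$. Since $\vartheta^D=0$, we have $gf\sim0$ whenever $f,\delta f,\dots,\delta^{D-1}f\in\mathcal V_T$.

We maintain *registers* $R_l\in\mathcal S_0+\mathcal V_T$ with $\iota\sim\sum_lg_lR_l$, and shrink them in stages.

*Schedule.* For $l$ attached to $\delta_j$, put $\alpha_l:=\log(\nu_l/\rho)/G(\delta_j)$ if $\nu_l>\rho$, and $\alpha_l:=0$ otherwise. Since $\rho>\rho_h$, the denominator is positive whenever it is used. For the same reason $r\alpha_l<1$, and the sum of the $\alpha_l$ attached to any one $\delta_j$ is less than $1$.

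Fix $L$ so large that the integers $m_l:=\lceil rL\alpha_l\rceil$ are at most $L$ and, for each $j$, sum to at most $rL$. For each $j$ separately, fill an $r\times L$ array row by row with $m_l$ consecutive copies of each attached $l$. This is McNaughton's wrap-around rule [15], and no index appears twice in a column. Rows will correspond to lanes and columns to blocks.

We let an integer $d$ tend to infinity. The program will have $T=rLd+O(1)$.

*Phase 1: loading the registers.* This phase does not depend on $d$. Put $\pi:=\prod_j\pi_j$. On the factors of the first kind, write $\iota=\sum_lg_lf_l(\vartheta)$ with $f_l\in\mathcal S$. By the Chinese remainder theorem, we may take $f_l$ divisible by $\pi/\pi_j$ when $l$ is attached to $\delta_j$.

Injecting constant rows into a lane for $\deg\pi$ rounds adds an arbitrary row of degree less than $\deg\pi$ to its content. We can therefore produce a content $R_l\equiv f_l\pmod\pi$ for each $l$ in turn. By (a), any register with this congruence satisfies $g_lR_l\sim g_lf_l(\vartheta)$.

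On the factors of the second kind, write $\iota=\sum_lg_l\sum_{i<D}\vartheta^ic_{l,i}$ with $c_{l,i}\in\mathcal S_0$. For each $l$, let $Z_0$ be the current content of a lane. Inject constants so that its next contents are $\gamma^iZ_i$, where $Z_i=\delta Z_{i-1}+c_{l,i}$ for $1\le i<D$. Then
$$0\sim(1-\delta\vartheta)\sum_{i<D}g_l\vartheta^iZ_i=g_lZ_0+g_l\sum_{1\le i<D}\vartheta^ic_{l,i}.$$
So we may take $R_l:=c_{l,0}-Z_0$. All registers and contents are now $O(1)$.

*Phase 2: modes at infinity.* For each $l$ of the second kind with $\nu_l>\rho$, put $M_l:=(\nu_l/\rho)^{Ld}$ and treat the $r$ lanes in turn.

Let $s>0$ bound the norm of the lane's content $Z$ before injection, and let $\epsilon>0$ bound $\|R_l\|$. Inject $(M_ls/\epsilon)R_l$, obtaining a content $Z'$ of norm at most $2M_ls$. Then run for $D$ rounds without injections. By (b), $g_lZ'\sim0$. We may therefore replace $R_l$ by
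$$R_l-\frac{\epsilon}{M_ls}Z'=-\frac{\epsilon}{M_ls}Z,$$
whose norm is at most $\epsilon/M_l$.

This phase takes $O(1)$ rounds. Afterwards each treated register is $O(M_l^{-r})=O((\rho/\nu_l)^{rLd})$, and each content is $O(\prod_lM_l)$.

*Phase 3: hidden modes.* Let $Q$ be a real monic polynomial of degree $e$ whose roots lie in a fixed bounded set. A *block* for $Q$ starts in a round with contents $Z_1,\dots,Z_r$ and ends $e+r_1$ rounds later. It has injections only in its last round. By then, all products $pZ_i$ with $\deg p<e$ are available for injection.

Write $\delta^{e+r_1}=hQ+p$ with $\deg p<e$. In the last round, subtract $\gamma^{e+r_1}pZ_i$ from lane $i$. This leaves the content $\gamma^{e+r_1}hQZ_i$. The coefficients of $h$ are complete symmetric functions of degree at most $r_1$ in the roots of $Q$, so $\|h\|=O((e+1)^{r_1})$.

Run one block for $Q=\pi$, and then $L$ blocks for $Q=\pi q_d$. Each starts in the last round of its predecessor. At the start of each of the $L$ blocks, every content is thus divisible by $\pi$.

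Let $s>0$ bound the norm of such a content. In the same round, add to it $(s/\epsilon_l)R_l$ for every $l$ that the schedule assigns to this lane and block, where $\epsilon_l>0$ bounds $\|R_l\|$. There is at most one such $l$ for each $j$, and registers attached to other values vanish modulo $\pi_j$. The resulting content $Z$ therefore has norm $O(s)$ and satisfies
$$Z\equiv(s/\epsilon_l)f_l\pmod{\pi_j}.$$

A scheduled $l$ has $\delta_j\notin E$. Hence there is a real polynomial $p_j$ of degree less than $\deg\pi$, divisible by $\pi/\pi_j$, with $q_dp_j\equiv1\pmod{\pi_j}$. Its coefficients are fixed linear combinations of boundedly many derivatives of $1/q_d$ at $\delta_j$ and $\bar\delta_j$. Since the zeros of $q_d$ lie in $E$, these derivatives are at most $d^{O(1)}/|q_d(\delta_j)|$. By (3),
$$\|q_dp_j\|\le e^{-dG(\delta_j)+o(d)}.$$

Replace $R_l$ by $(\epsilon_l/s)\,q_dp_jZ$. Since $\deg(q_dp_j)<\deg Q$, this signal is available at the end of the block. It is still congruent to $f_l$ modulo $\pi$, and its norm is at most $\epsilon_le^{-dG(\delta_j)+o(d)}$.

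*Final bounds.* A scheduled register is updated $m_l\ge rL\alpha_l$ times, so its final norm is at most $(\rho/\nu_l)^{rLd}e^{o(d)}$. The registers treated in Phase 2 satisfy the same bound. All other registers are $O(1)$ and have $\nu_l\le\rho$. This proves (ii).

By (3), each of the $L$ blocks multiplies the bound on the contents by $(|\gamma|\operatorname{cap}E)^de^{o(d)}$. The contents in the final round are therefore at most
$$\Big(|\gamma|\operatorname{cap}E\prod_l\max(1,|\mu_l|/\rho)\Big)^{Ld}e^{o(d)}\le\rho^{rLd}e^{o(d)},$$
by (12). We make no further injections, which proves (i). ∎
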